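# THE CONVERGENCE DIRECTION OF GRADIENT DESCENT WITH LONG STEPS: A SQUARE-ROOT THRESHOLD AT ANALYTIC MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) can be accelerated by occasional steps far beyond the stability limit. We ask whether its trajectory then still has a convergence direction, as Thom's Gradient Conjecture guarantees for gradient flow. We consider an arbitrary local minimum of a real analytic function, which may be degenerate, non-isolated and nonconvex. The schedule consists of recursive blocks, such as silver blocks, with a safety factor of two in the curvature bound. Let $t$ be the sum of the past learning rates. If each block has sum $O(t^{1/2})$, we prove that GD converges from every nearby initial point, and that it either converges faster than every power of $t$ or has a convergence direction. The same holds for linearly stable periodic schedules. The exponent $1/2$ is sharp: for each $\gamma>1/2$, there are a polynomial and a schedule with block sums $O(t^\gamma)$ for which this alternative fails at initial points arbitrarily close to the minimum.

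## 1 INTRODUCTION

Consider GD with predetermined learning rates,

$$x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad t_k=\eta_0+\dots+\eta_{k-1}.\tag{1}$$

If $x_k\to x^*$, its *convergence direction* is the limit of the secants $(x_k-x^*)/\|x_k-x^*\|$, when this limit exists. Chen et al. (2026) study a constant learning rate at a nondegenerate minimum with simple extreme Hessian eigenvalues. Away from one critical learning rate, they obtain a fixed or alternating direction for almost every convergent trajectory. They ask what happens without strong convexity, under Łojasiewicz-type conditions, and with the long steps of Grimmer (2024).

These questions are hardest when posed together. Improving the exponent of convergence requires unbounded learning rates. Then the loss is not monotone, and GD is not a small perturbation of gradient flow. Moreover, the known guarantees for silver-type schedules assume convexity, which can fail in every neighborhood of a degenerate minimum.

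To see why a positive result is still possible, take $f(x,y)=(y-x^2)^2+x^4$. This function is not convex near the origin, but $\nabla^2f\succeq-4\sqrt f\,I$. A bound of this kind holds at every smooth local minimum with value zero. By the Łojasiewicz inequality, one expects $f(x_k)=o(1/t_k)$. A step of size $\sqrt{t_k}$ should therefore be too short to feel the negative curvature, although it is far too long for the positive curvature. We prove that $\sqrt{t_k}$ is the correct scale.

The contributions are as follows.

- **Direction under unbounded steps.** For the block schedules of Section 3 with block sums $O(\sqrt{t_k})$, every trajectory starting near an analytic local minimum converges. Unless it converges superpolynomially, it has a convergence direction.
- **Sharpness.** For every larger exponent, this statement fails for some schedule and some polynomial on $\mathbb R^4$.
- **Local acceleration without convexity.** One admissible schedule has $t_k\asymp k^{1.119\ldots}$. It multiplies the exponent in the classical Łojasiewicz rate by $1.119\ldots$ and uses only an upper bound on the curvature.

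## 2 RELATED WORKS

Kurdyka et al. (2000) prove Thom's conjecture for analytic gradient flows. Our Section 3.2 adapts their control function and uses one of their inequalities. Choi & Hung (2024) treat perturbed flows and evolution equations, and Do et al. (2026) treat definable potentials. In discrete time, Chen et al. (2026) and Bégout et al. (2026) prove alignment for constant learning rates at nondegenerate critical points. Absil et al. (2005) prove convergence of descent methods on analytic functions, and Attouch & Bolte (2009) derive the corresponding rates. For bounded stable learning rates, our conclusion is what these works would suggest. The main new case is that of unbounded learning rates.

For smooth convex functions, Grimmer (2024) analyzes periodic long steps, and Altschuler & Parrilo (2025) introduce the silver schedule. Zhang et al. (2025) combine silver blocks of growing length and obtain the anytime exponent $1.119\ldots$. Corollary 1 borrows this idea. For nonconvex functions, He & Jiang (2026) and Liu et al. (2026) choose long steps adaptively to find approximately stationary points. Davis et al. (2024) obtain nearly linear local convergence with Polyak steps under fourth-order growth. These works concern rates rather than directions.

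Two further ideas come from analysis. The decomposition of Fefferman & Phong (1978) turns any smooth local minimum into a least-squares problem. Inequality (6) below is a discrete form of De Giorgi's energy–dissipation inequality (Ambrosio et al., 2008).

## 3 MAIN RESULTS

Fix $L>0$. A *block* is a finite list of learning rates built as follows. The block $B_0$ is empty. If $B_\nu$ has sum $a_\nu$, then

$$B_{\nu+1}=(B_\nu,\zeta_\nu,B_\nu),\qquad 1\le L\zeta_\nu\le\sqrt2+(\sqrt2-1)La_\nu.\tag{2}$$

The smallest choices give the constant learning rate $1/L$. The largest choices give the silver schedule, with $La_\nu=(1+\sqrt2)^\nu-1$. A schedule has *growth $\gamma$* if it is a concatenation of nonempty blocks whose sums $H_0,H_1,\dots$ satisfy

$$H_j\le C_0(1+T_j)^\gamma,\qquad T_j=H_0+\dots+H_{j-1},\tag{3}$$

for some $C_0$. Different blocks may use different $\zeta_\nu$.

Let $\bar x$ be a local minimum of a real analytic function $f$. By the Łojasiewicz inequality, there are $\theta\in(1/2,1)$ and $c>0$ with $\|\nabla f\|\ge c(f-f(\bar x))^\theta$ near $\bar x$. We consider two kinds of schedules.

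- **(S)** The schedule has growth $1/2$, and $L>2\lambda_{\max}(\nabla^2f(\bar x))$.
- **(P)** The learning rates are positive with period $P$, and $|\prod_{i<P}(1-\eta_i\lambda)|<1$ for each positive eigenvalue $\lambda$ of $\nabla^2f(\bar x)$.

**Theorem 1:** Assume (S) or (P). There is a neighborhood $U$ of $\bar x$ such that, for every $x_0\in U$, GD converges to a local minimum $x^*$ with $f(x^*)=f(\bar x)$, and

$$\|x_k-x^*\|=O\big(t_k^{-(1-\theta)/(2\theta-1)}\big).\tag{4}$$

Moreover, at least one of the following holds:

- **(a)** $\|x_k-x^*\|=O(t_k^{-M})$ for every $M$.
- **(b)** $\lim_{k\to\infty}(x_k-x^*)/\|x_k-x^*\|$ exists.

If $\nabla^2f(x^*)=0$, then (b) holds unless GD reaches $x^*$ in finitely many steps. If $\bar x$ is a strict minimum with singular Hessian, then (b) holds on an open set of initial points whose closure contains $\bar x$.

**Theorem 2:** Let $\gamma>1/2$. There are a polynomial $f$ on $\mathbb R^4$, with strict global minimum $0$ and $\nabla^2f(0)=0$, and a schedule of growth $\gamma$ with $L=1$, with the following property. Every neighborhood of $0$ contains an $x_0$ for which $x_k\to0$ and both (a) and (b) fail. Along every arithmetic progression of indices, the secants accumulate at two orthogonal vectors.

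Throughout the proof of Theorem 1, we take $f(\bar x)=0$. Under (S), we rescale so that $L=1$. Under (P), a *block* means a fixed number of periods, chosen in Appendix C, so (3) holds with $\gamma=1/2$. We write $\lesssim$ for an inequality up to a constant independent of the iteration.

### 3.1 PROOF OF CONVERGENCE

The key fact is that a whole block dissipates the loss like gradient flow, with asymptotically the same constant.

**Lemma 1:** There are $R,\varepsilon_0,C>0$ with the following property. Suppose that a block with sum $H$ starts at $y\in B(\bar x,R)$ and ends at $y'$, and that

$$\varepsilon:=H\log^2(2+H)\sqrt{f(y)}\le\varepsilon_0.\tag{5}$$

Then $\Delta=f(y)-f(y')$ satisfies

$$2(1+C\varepsilon)\Delta\ge\frac{\|y-y'\|^2}{H}+H\|\nabla f(y')\|^2,\tag{6}$$

and all iterates of the block lie within $C\sqrt{H\Delta}$ of $y$.

The proof occupies Appendices A–C. Let $y_j$ be the starting point of block $j$, and put $f_j=f(y_j)$ and $d_j=y_j-y_{j+1}$. If some $f_j=0$, the trajectory is stationary from then on, so we assume $f_j>0$.

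**Lemma 2:** Let $\beta,c>0$ and $f_{j_0}\le1$. If $f_j-f_{j+1}\ge cH_jf_{j+1}^{1+\beta}$ for $j_0\le j<j_1$, then

$$f_j^{-\beta}\ge1+c_1(T_j-T_{j_0})\qquad(j_0\le j\le j_1),$$

where $c_1>0$ depends only on $\beta,c,C_0,T_{j_0}$.

*Proof.* We use induction. If $f_{j+1}\ge f_j/2$, then $f_{j+1}^{-\beta}-f_j^{-\beta}\ge\beta c2^{-1-\beta}H_j$. Otherwise this difference is at least $(2^\beta-1)(1+c_1(T_j-T_{j_0}))$, while (3) gives $H_j\le(2^\beta-1)(T_j-T_{j_0})+C'$. In both cases the difference is at least $c_1H_j$ if $c_1$ is small. $\square$

Suppose that $y_0,\dots,y_j\in B(\bar x,R)$ and that Lemma 1 applies to all blocks before block $j$. By (6) and the Łojasiewicz inequality, Lemma 2 applies with $\beta=2\theta-1$. Thus $H_j\lesssim f_j^{1/2-\theta}$. Writing $\varepsilon_j$ for the quantity in (5), we obtain

$$\varepsilon_j\lesssim f_j^{(1-\theta)/2},\qquad\sqrt{H_jf_j}\lesssim f_j^{1-\theta}.\tag{7}$$

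Since $f_j\le f_0$, Lemma 1 applies to block $j$ if $U$ is small. From (6),

$$f_j-f_{j+1}\ge(1-C\varepsilon_j)\|\nabla f(y_{j+1})\|\,\|d_j\|.\tag{8}$$

It follows that $\|d_j\|\lesssim f_j^{1-\theta}-f_{j+1}^{1-\theta}$. Indeed, use (8) if $f_{j+1}\ge f_j/2$, and use $\|d_j\|\lesssim\sqrt{H_jf_j}$ with (7) otherwise.

Hence $\|y_{j+1}-y_0\|\lesssim f_0^{1-\theta}$, and the induction continues for small $U$. Therefore $f_j\to0$, and $y_j$ converges to a zero $x^*$ of $f$, which is a local minimum. Every iterate of block $j$ satisfies

$$\|x_k-x^*\|\lesssim f_j^{1-\theta},\qquad t_k\lesssim1+T_j\lesssim f_j^{1-2\theta}.\tag{9}$$

This proves (4).

### 3.2 PROOF OF THE CONVERGENCE DIRECTION

Translate so that $x^*=0$. Write $r=\|x\|$, $r_j=\|y_j\|$, and $N(x)=r\|\nabla f(x)\|/f(x)$ where $f(x)>0$. Below, $\delta$ denotes a positive exponent that may be decreased finitely many times.

**Lemma 3:** Let $q>0$ be rational, let $M\ge1$, and put $F=f/r^q$. The following hold near $0$.

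1. If $0<F\le M$, then $N\ge q-r^\delta$.
2. If $1/M\le F\le M$ and $N\le2q$, then $|\langle\nabla f,x\rangle/f-q|\le r^\delta$.
3. The set $\{N\le M\}$ is covered by finitely many sets of the form $\{c\,r^\ell\le f\le C\,r^\ell\}$, with $\ell$ rational and $c>0$.
4. For each real $a$, there are $c,c',\delta>0$ and $\mu<1$ such that $r\|\nabla F\|\ge c|F-a|^\mu$ whenever $r^\delta\le|F-a|\le c'$.

Part 4 is Proposition 5.3 of Kurdyka et al. (2000), applied to $F$. Parts 1–3 are variants of their Proposition 4.2 and are proved in Appendix D.

**Step 1: the two alternatives.** Define

$$\ell^*=\limsup_{j\to\infty}\frac{\log f_j}{\log r_j}.$$

Since $f\lesssim r^2$ and (9) holds, $2\le\ell^*<\infty$. Lemma 3(1) with $q=2$ gives $N\ge1$ near $0$. For any $\ell'>\ell^*$, we eventually have $f_j\ge r_j^{\ell'}$, and hence $\|\nabla f(y_j)\|\ge f_j^{1-1/\ell'}$. By (6) and Lemma 2,

$$1+T_j\lesssim f_j^{-(1-2/\ell')}.\tag{10}$$

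If $\ell^*=2$, then (9) and (10) give (a).

We now assume $\ell^*>2$ and prove (b). This covers the case $\nabla^2f(0)=0$, where $f\lesssim r^3$. Choose a rational $q_0\in(2,\ell^*)$ and $\ell'>\ell^*$ with $1-2/q_0>\frac12(1-2/\ell')$. Let $D_j$ be the largest distance from $y_j$ to an iterate of block $j$. By Lemma 1, (3) and (10),

$$f_j\le r_j^{q_0}\quad\Longrightarrow\quad D_j/r_j\lesssim(H_jf_j/r_j^2)^{1/2}\lesssim f_j^\delta.\tag{11}$$

**Step 2: a control function.** Fix a rational $q>2$ and $M\ge1$. Suppose that $f_j$ is small, $f_j\le Mr_j^q$ and $D_j/r_j\lesssim f_j^\delta$. Then $f_{j+1}\le2Mr_{j+1}^q$.

Put $s_j=\|d_j\|/r_{j+1}\lesssim f_j^\delta$. Let $\varphi_j$ be the angle between $d_j$ and $y_{j+1}$, and let $N_j$ be the point of $[q,2q]$ nearest to $N(y_{j+1})$. Lemma 3(1) and (7)–(9) give

$$\log\frac{f_j}{f_{j+1}}\ge\log\big(1+(1-C\varepsilon_j)N(y_{j+1})s_j\big)\ge(N_j-Cf_j^\delta)s_j.\tag{12}$$

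Also, $\log(r_j/r_{j+1})\le s_j\cos\varphi_j+s_j^2/2$. Fix $0<\kappa<\delta$. The right side of (12) is at least $s_j$, so $f_j^\kappa-f_{j+1}^\kappa\ge\frac\kappa2f_j^\kappa s_j$. Therefore $V_j=\log(f_j/r_j^q)+f_j^\kappa$ satisfies, for small $f_j$,

$$V_j-V_{j+1}\ge s_j\Big(N_j-q\cos\varphi_j+\frac\kappa4f_j^\kappa\Big)\ge0.\tag{13}$$

**Step 3: the loss is asymptotic to a power of the distance.** Since $q_0<\ell^*$, we have $f_j\le r_j^{q_0}/2$ for arbitrarily large $j$. Starting from such an index, (11) and (13) show inductively that $f_j\le r_j^{q_0}$ forever. Thus $D_j/r_j\lesssim f_j^\delta$ for all large $j$.

Next, $N(y_j)\le\ell^*+2$ infinitely often. Otherwise, the first inequality in (12) would eventually give

$$\log(f_j/f_{j+1})\ge(\ell^*+1)s_j\ge(\ell^*+1)\log(r_j/r_{j+1}).$$

Then $f_j\lesssim r_j^{\ell^*+1}$, contrary to the definition of $\ell^*$.

By Lemma 3(3), there is a rational $\ell\ge q_0$ such that $f_j/r_j^\ell$ lies in a fixed compact subset of $(0,\infty)$ infinitely often. Apply Step 2 with $q=\ell$ and $M$ large, starting from a late index of this kind. By induction, $V_j$ is nonincreasing from then on. Consequently $f_j/r_j^\ell\to a$ for some $a>0$.

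**Step 4: the secants have finite length.** Keep $q=\ell$ and $F=f/r^\ell$, and put $u_j=V_j-\log a$, so that $u_j\downarrow0$. Let $\sigma_j=\|y_j/r_j-y_{j+1}/r_{j+1}\|$. Then $\sigma_j\le2s_j\sin\varphi_j$. We may assume $\mu\ge1/2$ in Lemma 3(4), and we take $\kappa\ell<\delta/2$. We claim that

$$u_j-u_{j+1}\gtrsim\sigma_ju_{j+1}^\mu.\tag{14}$$

First suppose that $|\log(F(y_{j+1})/a)|\le f_{j+1}^\kappa$. Then $u_{j+1}\le2f_j^\kappa$. Since $N_j-\ell\cos\varphi_j\ge\sin^2\varphi_j$, inequality (13) gives $u_j-u_{j+1}\gtrsim s_j\sin\varphi_j\,f_j^{\kappa/2}$. This implies (14).

In the other case, at $y_{j+1}$ we have $|F-a|\gtrsim u_{j+1}$ and $|F-a|\gtrsim r^{\kappa\ell}$. Put $\Omega_j=(N_j^2-\ell^2)^{1/2}$. If $N(y_{j+1})>2\ell$, then $\Omega_j\ge1$. If not, Lemma 3(2) gives

$$\frac{r^2\|\nabla F\|^2}{F^2}=N^2-2\ell\frac{\langle\nabla f,x\rangle}{f}+\ell^2\le\Omega_j^2+Cr^\delta.$$

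By Lemma 3(4) and $r^{\delta/2}=o(|F-a|^\mu)$, we get $\Omega_j\gtrsim u_{j+1}^\mu$ in either situation. The Cauchy–Schwarz inequality gives $N_j-\ell\cos\varphi_j\ge\Omega_j\sin\varphi_j$, and (14) follows from (13).

If $u_{j+1}\ge u_j/2$, then (14) gives $\sigma_j\lesssim u_j^{1-\mu}-u_{j+1}^{1-\mu}$. If $u_{j+1}<u_j/2$, the same bound follows from $s_j^2\lesssim s_jf_j^\kappa\lesssim u_j$. Hence $\sum_j\sigma_j<\infty$, and $y_j/r_j$ converges. Since $D_j/r_j\to0$, all secants have this limit. This proves (b).

Finally, let $\bar x$ be a strict minimum with singular Hessian. Then $x^*=\bar x$ for small $U$, and Puiseux expansion gives $\min_{\|x\|=r}f\asymp r^{\ell_0}$ with $\ell_0>2$. Thus (10) holds with $\ell'=\ell_0$ from $j=0$, uniformly in $x_0$. So does (11), for a rational $q_0<\ell_0$ close to $\ell_0$. The open set $\{f<r^{q_0}/2\}$ accumulates at $\bar x$. If $x_0$ lies in it and is close to $\bar x$, the first induction of Step 3 starts at $j=0$. Then $y_j\ne0$ for all $j$ and $\ell^*\ge q_0>2$, so (b) holds. This completes the proof of Theorem 1. $\square$

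### 3.3 FAILURE BEYOND THE SQUARE ROOT

For an integer $m\ge2$ and $(u,y)\in\mathbb R^2\times\mathbb R^2$, let $s=\|u\|^2$ and

$$f(u,y)=2s^{2m}+\frac{y_1^4+y_1^2y_2^2+y_2^4}{4}-\frac12\sum_{i=1}^2\Big(s^m+\frac{s^{m-1}u_i^2}{10}\Big)y_i^2.\tag{15}$$

For fixed $u\ne0$, this function has a saddle on each positive $y$-axis. While $y$ stays near the $i$-th saddle, $u$ turns toward the $u_i$-axis. Along such trajectories, the curvature at the saddles has order $t^{-m/(2m-1)}$. A step of the reciprocal size, taken just as $y$ leaves one saddle, can send it to the other saddle. Appendix E makes this happen infinitely often. Since $m/(2m-1)\downarrow1/2$, Theorem 2 follows.

### 3.4 ACCELERATED AND PERIODIC SCHEDULES

**Corollary 1:** Let $\omega=\log_2(1+\sqrt2)$ and $\alpha=2\omega/(1+\omega)=1.119\ldots$. For each $L$, one schedule has the following property. At every analytic local minimum with $2\lambda_{\max}<L$, Theorem 1 holds with

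$$\|x_k-x^*\|=O\big(k^{-\alpha(1-\theta)/(2\theta-1)}\big).$$

*Proof.* Take $L=1$. Let block $j$ be the longest silver block with sum at most $\sqrt{2(1+T_j)}$. It has $\asymp(1+T_j)^{1/(2\omega)}$ steps. Doubling $T$ takes $\asymp T^{1/2}$ blocks, so $t_k\asymp k^\alpha$. Now apply (4). $\square$

A constant learning rate gives this bound with $\alpha=1$, and that rate is attained on $f(x)=x^{2m}$, $m\ge2$.

**Corollary 2:** Assume (P), and assume that no $1/\eta_i$ is an eigenvalue of $\nabla^2f(\bar x)$. For every $x_0$ near $\bar x$, either GD reaches $x^*$ in finitely many steps, or the secants converge along each residue class modulo $2P$.

*Proof.* Only case (a) needs an argument. The vectors $z_j=x_{jP}-x^*$ satisfy $z_{j+1}=(Q+E_j)z_j$. Here $Q=\prod_{i<P}(I-\eta_i\nabla^2f(x^*))$ is symmetric and invertible, and $\|E_j\|=O(\|z_j\|)$ is summable. By the discrete Levinson theorem (Benzaid & Lutz, 1987), every solution of such a system has the form $z_j=(I+o(1))Q^jc$ for large $j$. If $c\ne0$, then $z_{2j}/\|z_{2j}\|$ converges. The other residue classes follow because each $I-\eta_i\nabla^2f(x^*)$ is invertible. $\square$

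## 4 CONCLUSION

For the block schedules (2), the exponent $1/2$ is the exact threshold up to which every trajectory starting near an analytic minimum converges superpolynomially or has a direction. This range already contains accelerated schedules. Several questions remain.

- Theorem 1 is local and concerns minima. Its proof uses $f\ge f(\bar x)$ and does not cover saddles.
- The initial points in Theorem 2 are finely tuned. We do not know whether the failure can occur on a set of positive measure.
- Theorem 2 constructs one schedule for each $\gamma>1/2$. It does not settle the infinite silver schedule, whose long steps have order $t_k$.

## APPENDIX A: BLOCKS ON QUADRATIC FUNCTIONS

Take $L=1$ and $0\le\lambda\le1/2$. For a list of learning rates $h_i$, define $p(\lambda)=\prod_i(1-h_i\lambda)$ and $w(\lambda)=(1-p(\lambda))/\lambda$. Let $p_\nu$ be the polynomial of $B_\nu$.

**Lemma 4:** The following hold with absolute constants.

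1. $|p_\nu|\le(1+a_\nu\lambda)^{-1}$, $|(1-\zeta_\nu\lambda)p_\nu|\le1$, and $|p_\nu|\lesssim(1+a_\nu\lambda)^{-3}$.
2. For a block $(h_1,\dots,h_e)$ and $b_i=h_i+\dots+h_e$, we have $|\prod_{l=i+1}^e(1-h_l\lambda)|\lesssim(1+b_i\lambda)^{-2}$.
3. For a nonempty block with sum $H$,

$$(1+p)w\ge\frac{w^2}{H}+Hp^2,\qquad(1+p)w\ge\frac1{\lambda+1/H}.\tag{16}$$

*Proof.* (1) Put $\alpha=a_\nu\lambda$, $\beta=\zeta_\nu\lambda$ and $\pi_\nu=(1+\alpha)|p_\nu|$. Since $(1-\beta)(1+2\alpha+\beta)=(1+\alpha)^2-(\alpha+\beta)^2$,

$$\pi_{\nu+1}=\Big|1-\Big(\frac{\alpha+\beta}{1+\alpha}\Big)^2\Big|\,\pi_\nu^2,\qquad\pi_0=1.$$

By (2), $\alpha+\beta\le\sqrt2(1+\alpha)-1/\sqrt2$. Hence $\pi_\nu\le1$. The second bound follows from $|1-\beta|\le1+\alpha$.

At the first level $\nu_0$ with $\alpha\ge1$, we have $\alpha\le4$, and the displayed factor is at most $3/4$. Thus $\pi_{\nu_0+1+i}\le(3/4)^{2^i}$. Since $1+\alpha$ grows by a factor of at most $5/2$ per level, $(1+\alpha)^2\pi_\nu$ is bounded.

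(2) Let $\mu$ be minimal such that step $i$ lies in the final copy of $B_\mu$. The steps after $i$ consist of a smaller block followed by pairs $(\zeta_l,B_l)$, and they end with $B_{\mu-1}$. By (1), each piece contributes at most $1$, and the last contributes $O((1+a_{\mu-1}\lambda)^{-2})$. Finally, $b_i\le a_\mu\lesssim1+a_{\mu-1}$.

(3) By continuity, assume $\lambda>0$, and put $z=H\lambda$. The second inequality follows from $|p|\le1/(1+z)$. The first is equivalent to

$$\Psi(p,z):=z(1-p^2)-(1-p)^2-z^2p^2\ge0.$$

The function $\Psi$ is concave in $p$. Its values at $p=\frac1{1+z},\ 1-z,\ 0,\ -\frac1{1+z}$ are, respectively,

$$\frac{z^3}{(1+z)^2},\qquad z^3(1-z),\qquad z-1,\qquad\frac{z^3-4z-4}{(1+z)^2}.$$

If $z\le1$, then $1-z\le p\le e^{-z}\le1/(1+z)$, so $\Psi\ge0$. This argument applies to any positive learning rates. If $z>1$ and $p\ge0$, use the first and third values.

If $p<0$, some $\zeta_\nu$ exceeds $1/\lambda\ge2$. Then (2) gives $a_\nu>\sqrt2$ and $\zeta_\nu\le\sqrt2a_\nu$. Hence $z\ge(2a_\nu+\zeta_\nu)\lambda>1+\sqrt2$, and the fourth value is positive. $\square$

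## APPENDIX B: PROOF OF LEMMA 1 UNDER (S)

**Theorem 3:** (Fefferman & Phong, 1978; see also Guan, 1997.) Every nonnegative, compactly supported $C^4$ function on $\mathbb R^n$ is a finite sum of squares of functions with Lipschitz gradients.

After multiplying $f$ by a cutoff, we obtain $f=\frac12\|\Phi\|^2$ near $\bar x$, where $J=D\Phi$ is Lipschitz. Put $A=J^\top J$. Since $\Phi(\bar x)=0$, we have $A(\bar x)=\nabla^2f(\bar x)$. Choose $R$ so that this representation holds, and $0\preceq A\preceq\frac12I$, on $B(\bar x,2R)$. For $d=x-y$,

$$\Phi(x)=\Phi(y)+J(y)d+u,\qquad\nabla f(x)=\nabla f(y)+A(y)d+J(y)^\top u+v,\tag{17}$$

with $\|u\|\lesssim\|d\|^2$ and $\|v\|\lesssim\|d\|\,\|\Phi(x)\|$. Moreover,

$$f(x)=f(y)+\langle\nabla f(y),d\rangle+\tfrac12\langle A(y)d,d\rangle+O\big(\|\Phi(x)\|\|d\|^2+\|d\|^4\big).\tag{18}$$

Let the block be $B_m$, with sum $H$. Define $|\xi|_y^2=\langle(A(y)+I/H)^{-1}\xi,\xi\rangle$. This norm is dual to $(\|J(y)d\|^2+\|d\|^2/H)^{1/2}$, so

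$$|J(y)^\top u|_y\le\|u\|,\qquad|\xi|_y\le\sqrt H\|\xi\|,\qquad|\xi|_x\le(1+C\sqrt H\|x-y\|)|\xi|_y.\tag{19}$$

Relabel the iterates as $x_i=x_{i-1}-h_i\nabla f(x_{i-1})$ for $1\le i<2^m$. Put

$$E_i=\|\Phi(x_i)\|,\qquad G_i=|\nabla f(x_i)|_{x_i},\qquad E=E_0,\qquad G=G_0.$$

Then $G\le E$ and $m^2HE\lesssim\varepsilon$.

Let $2^{\nu(i)}$ be the largest power of two dividing $i$, and let $i^-=i-2^{\nu(i)}$. The steps from $x_{i^-}$ to $x_i$ are $(B_{\nu(i)},\zeta_{\nu(i)})$. We prove by induction on $i$ that

$$\|x_i-x_{i^-}\|\le12\sqrt{1+a_{\nu(i)}}\,G,\qquad E_i\le E_{i^-}+\frac Em,\qquad G_i\le G_{i^-}+\frac Gm.\tag{20}$$

Assume (20) for $i\le e$. Iterating $i\mapsto i^-$ reaches $0$ through at most $m$ distinct levels. Hence $E_i\le2E$ and $G_i\le2G$. Since $1+a_{\nu+1}\ge2(1+a_\nu)$, summing along the same chain shows that an iterate inside a copy of $B_\nu$ lies within $C\sqrt{1+a_\nu}\,G$ of the start of that copy. In particular, the iterates stay in $B(\bar x,2R)$ for small $\varepsilon$.

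**Freezing at the end of a sub-block.** Suppose that steps $s+1,\dots,e$ form a copy of $B_\nu$, with sum $a$. Put $b_i=h_i+\dots+h_e$. If $B_\mu$ is the smallest final copy containing step $i$, then $b_i\ge a_\mu/2$. Therefore

$$\|x_{i-1}-x_e\|\lesssim\sqrt{b_i}\,G.\tag{21}$$

Set $J=J(x_e)$ and $A=A(x_e)$, and define

$$\tilde\Phi_i=\Phi(x_e)+J(x_i-x_e),\qquad\tilde g_i=J^\top\tilde\Phi_i.$$

By (17) and (21), $\nabla f(x_{i-1})=\tilde g_{i-1}+J^\top u_i+v_i$, where $\|u_i\|\lesssim b_iG^2$ and $\|v_i\|\lesssim\sqrt{b_i}\,GE$. Comparing with GD on the quadratic model, started at $x_s$, gives

$$x_s-x_e=w(A)\tilde g_s-\chi,\qquad\tilde g_e=p(A)\tilde g_s+A\chi,\qquad\tilde\Phi_e=p(JJ^\top)\tilde\Phi_s+J\chi.\tag{22}$$

Here $p,w$ belong to $B_\nu$, and

$$\chi=-\sum_{i=s+1}^eh_i\prod_{l=i+1}^e(I-h_lA)\,(J^\top u_i+v_i).$$

We have $\sum_ih_i/b_i\lesssim m$. For $\sigma\in\{0,\frac12,1,\frac32\}$, Lemma 4(2) therefore gives

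$$\|A^\sigma\chi\|\lesssim GE\sum_ih_ib_i^{1/2-\sigma}\lesssim m(1+a)^{3/2-\sigma}GE\lesssim(1+a)^{1/2-\sigma}\frac{\varepsilon G}{m}.\tag{23}$$

If $\nu=0$, these statements hold with $\chi=0$. Also, (17), (19) and (21) give

$$|\tilde g_s|_{x_e}=G_s+O(HEG),\qquad\|\tilde\Phi_s\|=E_s+O(HG^2).\tag{24}$$

**The induction step.** Take $\nu=\nu(e+1)$, $s=(e+1)^-$ and $\zeta=\zeta_\nu$. Since $\tilde g_e=\nabla f(x_e)$, the model is exact for step $e+1$. Thus (22) also holds with left sides at index $e+1$, on replacing $p,w,\chi$ by

$$\hat p=(1-\zeta\lambda)p,\qquad\hat w=(1-\hat p)/\lambda,\qquad\hat\chi=(I-\zeta A)\chi.$$

By (23), $\|\hat\chi\|\lesssim\sqrt{1+a}\,\varepsilon G/m$ and $\|A^{1/2}\hat\chi\|\lesssim\varepsilon G/m$.

We have $|\hat p|\le1$, and $\hat p\ge1-(a+\zeta)\lambda$ when $(a+\zeta)\lambda\le1$. Hence $|\hat w|\le2\min(a+\zeta,1/\lambda)$, and

$$\hat w^2(\lambda+1/H)\le8(a+\zeta)\le8\sqrt2(1+a).$$

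Since $|\tilde g_s|_{x_e}\le3G$ and $3(8\sqrt2)^{1/2}<11$, the first inequality in (20) holds for $i=e+1$.

Next, $|\hat p|\le1$, (17) and (24) give

$$E_{e+1}\le\|\tilde\Phi_s\|+\|J\hat\chi\|+CHG^2\le E_s+C\varepsilon E/m.$$

Using this bound, (19) and $|A\hat\chi|_{x_e}\le\|A^{1/2}\hat\chi\|$, we get

$$G_{e+1}\le|\tilde g_s|_{x_e}+\|A^{1/2}\hat\chi\|+CHEG\le G_s+C\varepsilon G/m.$$

The constants depend only on the Lipschitz constant of $D\Phi$. For small $\varepsilon_0$, the induction closes.

**The dissipation inequality.** Apply (22)–(24) to the whole block, with $s=0$ and $e=2^m-1$. Write $d=x_0-x_e$ and $\tilde g=\tilde g_0$. By (18), $2\Delta=\langle\tilde g+\nabla f(x_e),d\rangle+O(\varepsilon G^2)$.

We have $\|w(A)\tilde g\|\lesssim\sqrt H\,G$ and $\|p(A)\tilde g\|\lesssim G/\sqrt H$. By (23), $|\langle\xi,\chi\rangle|\lesssim\varepsilon G|\xi|_{x_e}$ for every $\xi$. Substituting (22) yields

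$$\begin{aligned}2\Delta&=\langle((1+p)w)(A)\tilde g,\tilde g\rangle+O(\varepsilon G^2),\\ \|d\|^2/H+H\|\nabla f(x_e)\|^2&=\langle(w^2/H+Hp^2)(A)\tilde g,\tilde g\rangle+O(\varepsilon G^2).\end{aligned}$$

The second inequality in (16) gives $G^2\le4\Delta$. The first then gives (6). Finally, every iterate is within $C\sqrt H\,G\lesssim\sqrt{H\Delta}$ of $x_0$. $\square$

## APPENDIX C: PROOF OF LEMMA 1 UNDER (P)

Let a block consist of $M$ periods, with sum $H$ and polynomials $p,w$. At each positive eigenvalue $\lambda$ of $A(\bar x)$, the value $p(\lambda)$ decays exponentially in $M$, while $z=H\lambda$ grows linearly. Fix $M$ so that $\Psi(p,z)>0$ at all these eigenvalues.

For $y$ near $\bar x$, every eigenvalue of $A(y)$ is close to one of them or lies in $[0,1/H]$. By the case $z\le1$ in Appendix A, the first inequality in (16) holds on the spectrum of $A=A(y)$. Also $(1+p)w\ge c>0$ there.

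Put $g=\nabla f(y)$, so that $\|g\|\lesssim\sqrt{f(y)}\lesssim\varepsilon$. The block has a fixed number of steps, so its iterates lie within $O(\|g\|)$ of $y$. By (17) and (18),

$$y-y'=w(A)g+O(\varepsilon\|g\|),\qquad\nabla f(y')=p(A)g+O(\varepsilon\|g\|),$$

$$2\Delta=\langle((1+p)w)(A)g,g\rangle+O(\varepsilon\|g\|^2).$$

Thus $\Delta\gtrsim\|g\|^2$, and both assertions follow. $\square$

## APPENDIX D: PROOF OF LEMMA 3(1)–(3)

We use curve selection and Puiseux expansions for subanalytic sets (Bierstone & Milman, 1988). Put $\psi=\langle\nabla f,x\rangle/f$, so that $|\psi|\le N$.

Let $x(r)$ be a subanalytic arc tending to $0$, parametrized by $r=\|x\|$, on which $f>0$ and $N$ is bounded. Then $x'(r)=x/r+o(1)$, and $f(x(r))\sim cr^e$ for a rational $e$. Differentiating the Puiseux expansion gives

$$e+o(1)=\frac{r\langle\nabla f,x'(r)\rangle}{f}=\psi+o(1).$$

So $\psi$ tends to the order of $f$ along every such arc.

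Arcs in $\{0<F\le M,\ N\le2q\}$ have $e\ge q$. By curve selection, $\max(q-\psi,0)$ tends to zero on this set as $r\to0$. Its supremum at radius $r$ is subanalytic, so it is at most $r^\delta$ for some $\delta>0$ and small $r$. This proves (1), since the case $N>2q$ is trivial. If also $F\ge1/M$, then $e=q$, and the same argument proves (2).

The limit values of $\psi$ at $0$ within $\{N\le M\}$ form a bounded subanalytic set. By curve selection they are rational, so there are finitely many. Near $0$, divide $\{N\le M\}$ according to which limit value $\ell$ is close to $\psi$. Every arc in the corresponding part has order $\ell$. Curve selection shows that $f/r^\ell$ is bounded above and away from zero there. This proves (3). $\square$

## APPENDIX E: PROOF OF THEOREM 2

Choose $m\ge2$ with $\gamma_0=m/(2m-1)\le\gamma$, and take $f$ from (15). Using $y^4/8-by^2/2\ge-b^2/2$, we get $f\ge s^{2m}/2+(y_1^4+y_2^4)/8$. Thus $0$ is the strict global minimum, and $\nabla^2f(0)=0$.

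**The schedule.** Put $k_j=2^{j!}$, $b=m(2m-1)$ and $\Lambda=500(17b)^{\gamma_0}$. Let $\eta_{k_j}=\Lambda k_j^{\gamma_0}$ for all sufficiently large $j$, and let every other learning rate be $1$. Each long step is the center of a block whose two halves consist of unit steps, with total sum $O(k_j^{\gamma_0})$. The remaining steps are blocks of length one. So the schedule has growth $\gamma$, and $t_k\sim k$.

**The equations.** Put $Y_i=y_i^2/s^m$ and $Q_i=1+u_i^2/(10s)\in[1,1.1]$, and define

$$Z_1=Y_1+Y_2/2-Q_1,\qquad Z_2=Y_2+Y_1/2-Q_2.$$

With $h=\eta s^m$, one GD step is

$$y_i\mapsto y_i(1-hZ_i),\qquad u_i\mapsto u_i\big(1-hs^{m-1}(\Gamma-Y_i/10)\big),\tag{25}$$

where $\Gamma=8m-\sum_lY_l\big(m+(m-1)u_l^2/(10s)\big)$. We call a sum of values of $h$ *fast time*. If $h,s\to0$ and the $Y_i$ are bounded, the increments in one step are

$$\Delta Y_i=hY_i(-2Z_i+o(1)),\qquad\Delta Q_i=o(h).\tag{26}$$

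Fix a large $J$. All $o(1)$ terms below tend to zero as $J\to\infty$, uniformly over $j\ge J$. Start from

$$s^{1-2m}=k_{J-1}^2,\qquad u_1=u_2>0,\qquad y=s^{m/2}(1,\tau),\qquad\tau\in I_J=[0,1].$$

These points tend to $0$ as $J\to\infty$. Epoch $J$ runs from $x_0$ to $x_{k_J}$. For $j>J$, epoch $j$ runs from $x_{k_{j-1}+1}$ to $x_{k_j}$.

We construct nested compact intervals $I_j$ with the following property, where the indices $1$ and $2$ are exchanged after each epoch.

$(*)$ At the start of epoch $j$, for all $\tau\in I_j$, we have $u_1,u_2>0$, $k_{j-1}\le s^{1-2m}\le k_{j-1}^2$ and $10^{-4}\le Y_1\le10^7$. Moreover, $Y_2=0$ at one endpoint of $I_j$, and $Y_2>1/10$ at the other.

This holds for $j=J$.

**One epoch.** Assume $(*)$. We first follow the epoch for as long as $Y_2\le1/10$. Every step has $h=o(1)$, including the early long steps in epoch $J$.

Since $Y_1-1.1\le Z_1\le Y_1-0.95$, (26) shows that $Y_1$ enters $[0.9,1.2]$ in bounded fast time and then stays there. This transient changes each $u_i$ by a factor $1+o(1)$ and takes $o(k_j)$ steps. Afterwards,

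$$0.3\le-Z_2\le0.65,\qquad6m\le\Gamma-Y_i/10\le8m.\tag{27}$$

If $Y_2\le1/10$ throughout the epoch, summing the increments of $s^{1-2m}$ gives, at its end,

$$11bk_j\le s^{1-2m}\le17bk_j.\tag{28}$$

The fast time of the epoch is then at least $ck_j^{1-\gamma_0}$, which tends to infinity.

For $W=Z_1-\kappa Y_2$, equation (26) gives

$$\Delta W=h\Big(-2Y_1W+Y_2\big(-2\kappa Y_1-(1-2\kappa)Z_2\big)+o(1)\Big).$$

After the transient, the coefficient of $Y_2$ is negative for $\kappa=1/2$ and positive for $\kappa=1/20$. Since $Y_1\ge0.9$, the initial value of $W$ is damped exponentially. At the end of the epoch, therefore,

$$Y_2/20-o(1)\le Z_1\le Y_2/2+o(1).\tag{29}$$

**Choosing the next interval.** Start at the endpoint of $I_j$ where $Y_2=0$. Take the maximal subinterval on which $Y_2\le1/10$ throughout the epoch. It is closed and proper, and it is nondegenerate because $y_2=0$ is invariant.

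At its other endpoint, the maximum of $Y_2$ over the epoch equals $1/10$. This maximum occurs at the end. Indeed, $Y_2$ changes by a bounded factor during the transient, and by (26) and (27) it then increases by a factor tending to infinity.

By (28), the next long step has $500\le h\le1000$. By (29), $hZ_1=o(1)$ at the first endpoint, and $hZ_1\ge5/2-o(1)$ at the second. Choose a compact subinterval $I_{j+1}$ on which $1\le hZ_1\le2$, with the values $1$ and $2$ at its endpoints. On it, (29) gives $10^{-3}\le Y_2\le1/10$.

After the long step, (25) and (27) give $10^{-4}\le Y_2\le10^7$ and $Y_1\le2$. Moreover, $Y_1=0$ at one endpoint and $Y_1\ge0.9-o(1)$ at the other. Each $u_i$ changes by a factor $1+o(1)$. This is $(*)$ for $j+1$, with the indices exchanged.

**Conclusion.** Take $\tau\in\bigcap_jI_j$. The $Y_i$ stay bounded and $s\to0$. Hence $x_k\to0$ and $\|y\|=o(\|u\|)$. By (28), $\|x_{k_j}\|\asymp t_{k_j}^{-1/(4m-2)}$, so (a) fails.

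After the transient of an epoch, $0.8\le|Y_1-Y_2|\le1.2$, and the sign of $Y_1-Y_2$ alternates between epochs. By (25) and (27),

$$\Delta\log\frac{u_1}{u_2}=(1+o(1))\,hs^{m-1}\frac{Y_1-Y_2}{10},\qquad-\Delta\log s\asymp hs^{m-1}.$$

Thus epoch $j$ changes $\log(u_1/u_2)$ by an amount of order $\log k_j\asymp j!$, with alternating sign. Each transient and each long step contributes $o(1)$. Since $\sum_{i<j}i!=o(j!)$, the secants at the times $k_j$ alternately approach $(1,0,0,0)$ and $(0,1,0,0)$.

Finally, the difference between consecutive secants tends to zero by (25). Both vectors are therefore accumulation points along every arithmetic progression. $\square$
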